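# The Exact Second Order Minimax Risk for the Invariant Density of an Ergodic Diffusion at a Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the invariant density of a stationary scalar diffusion at one point, under quadratic loss. The diffusion coefficient is known, continuous and bounded away from zero and infinity. The trend coefficient lies in a uniform ball of radius $\delta$ whose members point uniformly inwards at infinity. We find the exact term of order $1/T$ by which the normalized risk can be brought below the inverse Fisher information uniformly on the ball. The constant is an infimum of Dirichlet eigenvalues over least favourable curves. The lower bound holds for every observation time $T$. It is attained asymptotically by a corrected local time estimator, but not by the local time estimator itself. For unit diffusion coefficient and Hölder perturbations of a polynomially bounded trend, we find the exact order of the second term.

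*MSC:* 62M05, 62G07, 62G20

*Keywords:* ergodic diffusion, invariant density, local time, second order efficiency, minimax risk

## 1 Introduction

Let $X^T=\{X_t,\ 0\le t\le T\}$ be an observed path of the stationary solution of
$$\mathrm dX_t=S(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t. \tag{1}$$
The function $\sigma$ is known. The trend coefficient $S$ is an unknown element of
$$V_\delta=\{S:\ \|S-S_*\|\le\delta\},$$
where $\|\cdot\|$ is the essential supremum norm. The following condition is assumed throughout.

**Condition $\mathcal A_\delta$.** *The function $\sigma$ is continuous and $0<\inf\sigma\le\sup\sigma<\infty$. The function $S_*$ is measurable and locally bounded, and $\limsup_{|y|\to\infty}\operatorname{sgn}(y)S_*(y)<-\delta$.*

For each $S\in V_\delta$ equation (1) then has a unique weak solution, which is ergodic with invariant density
$$f_S(y)=\frac{\text{const}}{\sigma(y)^2}\exp\Big\{2\int_0^y\frac{S(v)}{\sigma(v)^2}\,\mathrm dv\Big\}. \tag{2}$$
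We write $F_S$ for its distribution function and $\xi$ for a random variable with this law. The quantity to be estimated is $f_S(x)$ at a fixed point $x$. The local time estimator $f_T^\circ$ is the continuous density of the empirical measure of $X^T$.

The first order theory is contained in Theorems 1 and 2 of Kutoyants (2004); see also Kutoyants (1998). Under conditions allowing more general coefficients than ours, they give
$$\lim_{\delta\to0}\ \liminf_{T\to\infty}\ \inf_{\bar f_T}\sup_{S\in V_\delta}T\,\mathbf E_S\big(\bar f_T-f_S(x)\big)^2=\mathrm I_f(S_*,x)^{-1}, \tag{3}$$
where
$$\mathrm I_f(S,x)^{-1}=4f_S(x)^2\,\mathbf E_S\Big(\frac{\chi_{\{\xi>x\}}-F_S(\xi)}{\sigma(\xi)f_S(\xi)}\Big)^2 .$$
This bound is attained by $f_T^\circ(x)$, by kernel estimators and by a family of unbiased estimators. First order results in the uniform metric were obtained by Negri (2001), van der Vaart and van Zanten (2005), and Aeckerle-Willems and Strauch (2018).

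The closest second order result is that of Dalalyan and Kutoyants (2004), who follow Golubev and Levit (1996). It appears as Theorems 5 and 6 in Kutoyants (2004) and concerns the integrated risk, with $\sigma\equiv1$ and $f_S$ in a Sobolev ball. We know of no second order result for the pointwise problem (3).

We study this problem on the same sets $V_\delta$, with $\delta$ fixed. Put
$$\rho_T(\bar f_T,S)=T\Big[T\,\mathbf E_S\big(\bar f_T-f_S(x)\big)^2-\mathrm I_f(S,x)^{-1}\Big].$$
Theorems 1 and 2 below show that, under $\mathcal A_\delta$,
$$\lim_{T\to\infty}\ \inf_{\bar f_T}\sup_{S\in V_\delta}\rho_T(\bar f_T,S)=-\Pi(V_\delta),$$
with the constant defined in (9). No smoothness of $S$ is required. Theorem 3 shows that the constant is finite and positive, and gives its leading term as $\delta\to0$ in closed form. Theorem 4 treats Hölder classes, for $\sigma\equiv1$ and polynomially bounded $S_*$. There we obtain the order of the second term but not its constant.

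The link between second order minimax risks and Dirichlet eigenvalues comes from parametric statistics; see Levit (1980, 1985) and Bickel (1981). Our lower bound uses the method of those papers. The main work is the converse: in this infinite dimensional model, one estimator matches the one dimensional bounds of all least favourable curves at once.

## 2 Lower bound

Constants $C,c>0$ and the symbols $O(\cdot)$, $o(\cdot)$ are uniform in $S\in V_\delta$. By (2) and $\mathcal A_\delta$, the densities $f_S$ are uniformly bounded above and below on compact sets, and for each $b>0$
$$f_S(y)/f_S(v)\le C_b\,e^{-c|y-v|}\qquad\text{if } -b\le v\le y\ \text{ or }\ y\le v\le b. \tag{4}$$

For bounded functions $k,l$ put $\langle k,l\rangle_S=\mathbf E_S(kl/\sigma^2)(\xi)$ and $|k|_S^2=\langle k,k\rangle_S$. Let $U_{S,k}$ be the primitive of $k/\sigma^2$ with $\mathbf E_SU_{S,k}(\xi)=0$. For a finite signed measure $\mu$ with compact support define
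$$\psi_S^\mu(v)=\frac2{f_S(v)}\int\big(F_S(v)-\chi_{\{v>a\}}\big)f_S(a)\,\mu(\mathrm da),\qquad u_S^\mu=U_{S,\psi_S^\mu}.$$
By (4), $|\psi_S^\mu|\le C$ and $|u_S^\mu(y)|\le C(1+|y|)$. Here $C$ depends on $\mu$ only through bounds on its support and total variation. Since $U_{S,k}(a)=\int (k/\sigma^2)(v)\,(F_S(v)-\chi_{\{v>a\}})\,\mathrm dv$, we have
$$\langle k,\psi_S^\mu\rangle_S=2\int U_{S,k}\,f_S\,\mathrm d\mu. \tag{5}$$

Let $\mathbf 1_a$ be the unit mass at $a$. For $\mu=\mathbf 1_x$ we omit the superscript. Thus $|\psi_S|_S^2=\mathrm I_f(S,x)^{-1}$. The function $\psi_S$ is continuous except at $x$, where it jumps by $-2$. Put
$$m(S)=\mathbf E_S\,u_S(\xi)^2 .$$

If $S$ and $S+k$ belong to $V_\delta$, then (2) gives
$$f_{S+k}/f_S=e^{2U_{S,k}}\big/\,\mathbf E_S\,e^{2U_{S,k}(\xi)}. \tag{6}$$
Moreover,
$$\|\psi_{S+k}-\psi_S\|\le C\|k\|. \tag{7}$$
Indeed, for $v>x$ we have $\psi_S(v)=-2f_S(x)\int_v^\infty f_S(y)/f_S(v)\,\mathrm dy$. Along the segment from $S$ to $S+k$, the derivative of $f_S(x)$ is $O(\|k\|)$. By (4), that of the integrand is at most $C\|k\|(y-v)e^{-c(y-v)}$ in modulus. The case $v\le x$ is symmetric.

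We give $V_\delta$ the weak* topology of $L^\infty$, applied to $S-S_*$. It is then compact and metrizable, and the words *closed* and *continuous* refer to this topology. By (2), (4) and dominated convergence, $f_S(y)$, $\psi_S^\mu(y)$, $u_S^\mu(y)$, $\langle\psi_S,\psi_S^\mu\rangle_S$ and $m(S)$ are continuous in $S$.

A *least favourable curve* in $\Sigma\subset V_\delta$ is a map $s\mapsto S_s\in\Sigma$, defined on a nonempty bounded open interval $J$, such that
$$\frac{\mathrm dS_s}{\mathrm ds}=\psi_{S_s} \tag{8}$$
in the norm $\|\cdot\|$. Define
$$\Pi(\Sigma)=4\inf\Big\{\int_J\big[\varphi'(s)^2+m(S_s)\varphi(s)^2\big]\,\mathrm ds\Big\}. \tag{9}$$
The infimum is over all such curves and all $\varphi\in H_0^1(J)$ with $\int\varphi^2=1$, and $\inf\emptyset=\infty$. For a given curve, the infimum over $\varphi$ is the first Dirichlet eigenvalue of $-\mathrm d^2/\mathrm ds^2+m(S_s)$ on $J$.

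**Theorem 1** *Let $\mathcal A_\delta$ hold and let $\Sigma\subset V_\delta$ be nonempty. Then for every $T>0$ and every estimator $\bar f_T$,*
$$\sup_{S\in\Sigma}\rho_T(\bar f_T,S)\ge-\Pi(\Sigma).$$

By (7), this follows from the case $k_s=\psi_{S_s}$ of the next lemma.

**Lemma 1** *Let $(S_s)_{s\in J}$ be a path in $V_\delta$ that is differentiable in norm, with Lipschitz derivative $k_s$. Then for $\varphi\in H^1_0(J)$ with $\int\varphi^2=1$,*
$$\sup_{s\in J}\rho_T(\bar f_T,S_s)\ge-\int_J\Big[4\varphi'^2+\big(4\,\mathbf E_{S_s}U_{S_s,k_s}(\xi)^2+T\,|k_s-\psi_{S_s}|_{S_s}^2\big)\varphi^2\Big]\mathrm ds .$$

*Proof.* Truncation to the interval $[0,\max_Sf_S(x)]$ does not increase the risk, so we may take $\bar f_T$ bounded. Fix $T$ and $s$, write $S=S_s$ and $k=k_s$, and put
$$\Xi=2U_{S,k}(X_0)+\int_0^T(k/\sigma)(X_t)\,\mathrm dW_t .$$
Then $\mathbf E_S\Xi=0$ and $\mathbf E_S\Xi^2=4\mathbf E_SU_{S,k}(\xi)^2+T|k|_S^2$.

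Let $\Lambda_h$ be the log-likelihood ratio of $S_{s+h}$ with respect to $S$. Girsanov's formula and (6) give $\Lambda_h=h\Xi+O(h^2)$ in $L^4(\mathbf P_S)$. Also $\mathbf E_Se^{2|\Lambda_h|}$ is bounded for small $h$, because the integrands are bounded and $X_0$ has exponential tails. From $|e^\Lambda-1-\Lambda|\le\Lambda^2e^{|\Lambda|}$ we obtain $e^{\Lambda_h}=1+h\Xi+O(h^2)$ in $L^1(\mathbf P_S)$.

Together with (5) and (6), this shows that the scaled bias $B(s)=T(\mathbf E_{S_s}\bar f_T-f_{S_s}(x))$ has the bounded derivative
$$B'(s)=T\,\mathbf E_S\bar f_T\Xi-T\langle k,\psi_S\rangle_S .$$
Since $\operatorname{Var}_S(T\bar f_T)\ge2T\mathbf E_S\bar f_T\Xi-\mathbf E_S\Xi^2$, it follows that
$$\rho_T(\bar f_T,S)\ge B^2+2B'-4\mathbf E_SU_{S,k}(\xi)^2-T|k-\psi_S|_S^2 .$$
Multiply by $\varphi^2$, integrate over $J$, and use
$$\int(B^2+2B')\varphi^2=\int(B^2\varphi^2-4B\varphi\varphi')\ge-4\int\varphi'^2. \qquad\square$$

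We call an estimator $\hat f_T$ *second order efficient on $\Sigma$* if $\sup_{S\in\Sigma}\rho_T(\hat f_T,S)\to-\Pi(\Sigma)$.

## 3 Second order efficient estimators

**Theorem 2** *Let $\mathcal A_\delta$ hold and let $\Sigma$ be a nonempty closed subset of $V_\delta$, for instance $V_\delta$ itself. Then there is an estimator, depending on $\Sigma$, that is second order efficient on $\Sigma$. Hence*
$$\lim_{T\to\infty}\ \inf_{\bar f_T}\sup_{S\in\Sigma}\rho_T(\bar f_T,S)=-\Pi(\Sigma).$$

We first compute the risk of the local time estimator, then that of a class of corrected estimators, and finally choose the correction.

### Local time estimator

Put
$$A^\mu=T\int(f_T^\circ-f_S)\,\mathrm d\mu,\qquad B^\mu=u_S^\mu(X_T)-u_S^\mu(X_0),\qquad M^\mu=\int_0^T(\psi_S^\mu/\sigma)(X_t)\,\mathrm dW_t .$$
The generator of (1) is $g\mapsto(\sigma^2f_Sg')'/(2f_S)$. It sends $u_S^\mu$ to $\int f_S\,\mathrm d\mu-\mu$. The Itô–Tanaka formula therefore gives the representation used in Kutoyants (2004, formula (6)):
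$$A^\mu=M^\mu-B^\mu. \tag{10}$$
Thus $\mathbf E_SA^\mu=0$. By Burkholder's inequality, $\mathbf E_S(A^\mu)^4\le CT^2$ for $T\ge1$.

A stationary scalar diffusion is reversible. Time reversal preserves $A^\mu$ and changes the sign of $B^\nu$. Hence $\mathbf E_SA^\mu B^\nu=0$, and
$$\mathbf E_SA^\mu A^\nu=T\langle\psi_S^\mu,\psi_S^\nu\rangle_S-\mathbf E_SB^\mu B^\nu. \tag{11}$$

By (4), $1-F_S\le Cf_S$ on $[0,\infty)$. If $g(0)=0$, integration by parts and the Cauchy–Schwarz inequality give $\int_0^\infty g^2f_S\le4C^2\int_0^\infty g'^2f_S$. The same holds on the negative half-line. So the Dirichlet form $\frac12\int\sigma^2g'^2f_S$ satisfies a Poincaré inequality with a constant independent of $S$. This is equivalent to exponential decay of the semigroup in $L^2(f_S)$ (Bakry, Gentil and Ledoux (2014), Theorem 4.2.5), so
$$\big|\operatorname{Cov}_S\big(g(X_0),k(X_t)\big)\big|\le e^{-ct}\big(\mathbf E_Sg(\xi)^2\,\mathbf E_Sk(\xi)^2\big)^{1/2}. \tag{12}$$
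From (11) and (12),
$$\rho_T(f_T^\circ(x),S)=-2m(S)+O(e^{-cT}). \tag{13}$$

### Corrected estimators

Fix continuous compactly supported functions $e_1,e_2,\dots$ whose span is dense in $C_0(\mathbf R)$. Let $\mu_0=\mathbf 1_x$, and let $\mu_j(\mathrm da)=e_j(a)\,\mathrm da$ for $j\ge1$. Put
$$z_j(S)=\int f_S\,\mathrm d\mu_j,\qquad Z_j=\int f_T^\circ\,\mathrm d\mu_j,\qquad b_j(S)=\langle\psi_S,\psi_S^{\mu_j}\rangle_S=2\int u_Sf_S\,\mathrm d\mu_j .$$
The map $z=(z_j)_{j\ge0}$ is continuous and injective. It is therefore a homeomorphism of $\Sigma$ onto a compact subset of $\mathbf R^{\mathbf N}$.

Let $\mathcal G$ be the space of smooth functions of finitely many coordinates. For $G\in\mathcal G$ write
$$G(S)=G(z(S)),\qquad DG(S)=\sum_jb_j(S)\,\partial_jG(z(S)).$$
By the Stone–Weierstrass theorem, the functions $G(S)$ are dense in $C(\Sigma)$. Any $G$ can be given compact support in its variables without changing $G(S)$ or $DG(S)$ on $\Sigma$.

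For $G,a_1,\dots,a_d\in C_c^\infty(\mathbf R^{d+1})$ and $Z=(Z_0,\dots,Z_d)$, consider the estimator
$$\hat f_T=f_T^\circ(x)+\frac1T\Big\{G(Z)+\sum_{j=1}^da_j(Z)\big[e_j(X_0)+e_j(X_T)-2Z_j\big]\Big\}. \tag{14}$$

**Lemma 2** *Let $w_S(y)=\sum_{j=1}^da_j(S)(e_j(y)-z_j(S))$. Then, uniformly in $S\in V_\delta$,*
$$\rho_T(\hat f_T,S)\longrightarrow2DG(S)+G(S)^2-4m(S)+2\,\mathbf E_S\big(w_S(\xi)-u_S(\xi)\big)^2 .$$
*This remains true if $G$ has finitely many further arguments, corresponding to unit masses $\mu_j=\mathbf 1_a$.*

*Proof.* We omit the index $S$. Put $H(z,y)=\frac12G(z)+\sum_ja_j(z)(e_j(y)-z_j)$ and $K=H(Z,X_0)+H(Z,X_T)$. Then $T(\hat f_T-f(x))=A+K$. The function $H$ and its first two derivatives in $z$ are bounded, and $Z_j-z_j=A^{\mu_j}/T$. Since $H(z,\cdot)=G/2+w$ and $\mathbf Ew(\xi)=0$, inequality (12) gives
$$\mathbf EK^2\to G^2+2\mathbf Ew(\xi)^2 .$$

By time reversal, $\mathbf EAK=2\mathbf EAH(Z,X_0)$. Taylor's formula and the moment bound after (10) give
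$$\mathbf EAH(Z,X_0)=\mathbf EAH(z,X_0)+\frac1T\sum_j\mathbf E\big[AA^{\mu_j}\partial_jH(z,X_0)\big]+O(T^{-1/2}).$$
By (10) and (12), the first term tends to $\mathbf E(uw)(\xi)$. In the second term, replacing $AA^{\mu_j}$ by $MM^{\mu_j}$ costs $O(T^{-1/2})$. By (12),
$$\frac1T\mathbf E\big[MM^{\mu_j}\partial_jH(z,X_0)\big]=\frac1T\int_0^T\mathbf E\Big[\partial_jH(z,X_0)\frac{\psi\psi^{\mu_j}}{\sigma^2}(X_t)\Big]\mathrm dt\to b_j\,\mathbf E\,\partial_jH(z,\xi).$$
Now $\mathbf E\,\partial_jH(z,\xi)=\frac12\partial_jG-a_j$, with $a_j=0$ for unit masses. Also $\sum_ja_jb_j=2\mathbf E(uw)(\xi)$. Hence
$$\mathbf EAK\to DG-2\mathbf E(uw)(\xi).$$
With (13), the limit of $\rho_T$ is $-2m+2DG-4\mathbf E(uw)(\xi)+G^2+2\mathbf Ew(\xi)^2$, as claimed. $\square$

The last term in Lemma 2 can be made uniformly small. Given $\varepsilon>0$ and $S\in\Sigma$, some $e$ in the span of the $e_j$ satisfies $\operatorname{Var}_S(e-u_S)(\xi)<\varepsilon$. By continuity, the same $e$ works in a neighbourhood of $S$. A finite partition of unity and the convexity of the variance then give finitely many continuous coefficients $a_j(S)$ with
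$$\max_{S\in\Sigma}\mathbf E_S\big(w_S(\xi)-u_S(\xi)\big)^2<\varepsilon. \tag{15}$$
By density, these coefficients can be taken in $\mathcal G$.

### Choice of the correction

**Lemma 3** *We have $\ \inf_{G\in\mathcal G}\max_{S\in\Sigma}\big[2DG+G^2-4m\big](S)\le-\Pi(\Sigma)$.*

The proof produces a least favourable prior on $\Sigma$ and extracts a single curve from it. The device of projecting, smoothing and following the resulting flow is borrowed from proofs of the superposition principle for continuity equations; see Ambrosio and Trevisan (2014).

*Proof.* Denote the left side by $-\lambda$. Taking $G=0$ shows that $\lambda\ge0$. We may assume $\lambda<\infty$, and must show that $\Pi(\Sigma)\le\lambda$.

*Step 1: a least favourable prior.* The integral $\int(2DG+G^2-4m)\,\mathrm dQ$ is convex in $G$. It is affine and continuous in $Q$ on the compact convex set of probability measures on $\Sigma$. Under these conditions the minimax theorem of Fan (1953) allows us to exchange $\inf_G$ and $\max_Q$. So there is $Q$ with
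$$\int(2DG+G^2)\,\mathrm dQ\ge-L\quad\text{for all }G\in\mathcal G,\qquad L=\lambda-4\int m\,\mathrm dQ .$$
Replacing $G$ by its multiples gives $L\ge0$ and $(\int DG\,\mathrm dQ)^2\le L\int G^2\,\mathrm dQ$. By the Riesz theorem, there is $\eta\in L^2(Q)$ with
$$\int DG\,\mathrm dQ=-\int G\eta\,\mathrm dQ\quad(G\in\mathcal G),\qquad\int(\eta^2+4m)\,\mathrm dQ\le\lambda. \tag{16}$$

*Step 2: smoothing in finite dimension.* Let $S$ have law $Q$. Put $Y=(z_0,\dots,z_d)(S)+\varepsilon N$, where $N$ is an independent standard Gaussian vector. Let $p$ be the density of $Y$, and for $k\in L^1(Q)$ put $\bar k(y)=\mathbf E[k(S)\mid Y=y]$. These functions are smooth, and $p>0$.

The vector field $\bar b=(\bar b_0,\dots,\bar b_d)$ satisfies
$$|\bar b_j|\le\max_\Sigma|b_j|,\qquad\bar b_0\ge\gamma:=\min_\Sigma\mathrm I_f(S,x)^{-1}>0 .$$
Apply (16) with $G(z)$ equal to the density of $\varepsilon N$ at $y-z$. This gives
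$$\operatorname{div}(p\bar b)=p\bar\eta. \tag{17}$$

Fix $n\ge1$ and take $d\ge n$. Let $\Delta_n(y)$ be the Euclidean distance from the point
$$\big(y_0,\dots,y_n,\ \bar b_0(y),\dots,\bar b_n(y),\ \bar m(y)\big)$$
to the compact set $\{(z_0,\dots,z_n,b_0,\dots,b_n,m)(S):S\in\Sigma\}$.

For $k\in C(\Sigma)$ and any bounded function $G$ on $\mathbf R^{d+1}$ we have $\mathbf E(\bar k(Y)-k(S))^2\le\mathbf E(G(Y)-k(S))^2$. By the density of $\mathcal G$, the right side can be made arbitrarily small by taking first $d$ large and then $\varepsilon$ small. We can therefore choose $d$ and $\varepsilon$ so that $\mathbf E\Delta_n(Y)\le n^{-2}$. Jensen's inequality and (16) give
$$\int\big(\bar\eta^2+4\bar m+n\Delta_n\big)\,p\,\mathrm dy\le\lambda+1/n. \tag{18}$$

*Step 3: selection of a trajectory.* Let $\Phi(s,v)$ be the trajectory of $\bar b$ that starts at a point $v$ of the hyperplane $\{y_0=0\}$. The field is smooth and bounded, and $\bar b_0\ge\gamma$. So every trajectory crosses this hyperplane exactly once, transversally, and $\Phi$ is a diffeomorphism of $\mathbf R\times\mathbf R^d$ onto $\mathbf R^{d+1}$.

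The function $q=(p\circ\Phi)\,|\det\Phi'|$ is a positive probability density. By Liouville's formula and (17), $\partial_sq=(\bar\eta\circ\Phi)\,q$. Change variables in (18). By Fubini's theorem, there is $v$ with $\int q(s,v)\,\mathrm ds<\infty$ for which the conditional mean of the integrand is at most $\lambda+1/n$. Put
$$y^n(s)=\Phi(s,v),\qquad\varphi_n(s)=\Big(q(s,v)\Big/\int q(r,v)\,\mathrm dr\Big)^{1/2}.$$
Then $\int\varphi_n^2=1$ and
$$\int_{\mathbf R}\Big[4\varphi_n'^2+\big(4\bar m(y^n)+n\Delta_n(y^n)\big)\varphi_n^2\Big]\mathrm ds\le\lambda+1/n. \tag{19}$$
Here and below the barred functions depend on $n$.

*Step 4: passage to the limit.* Since $|y_0^n(s)|\ge\gamma|s|$, we have $\Delta_n(y^n(s))\ge1$ outside a bounded interval independent of $n$. By (19), the mass of $\varphi_n^2$ outside this interval tends to zero, and $(\varphi_n)$ is bounded in $H^1(\mathbf R)$. Along a subsequence, $\varphi_n\to\varphi$ weakly in $H^1$ and locally uniformly. The limit has compact support and $\int\varphi^2=1$.

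Put $\mathcal O=\{\varphi>0\}$. By (19), along a further subsequence, $\Delta_n(y^n(s))\to0$ for almost every $s\in\mathcal O$. For fixed $j$, the functions $y_j^n$ are uniformly Lipschitz and are bounded at any such $s$. By a diagonal argument, we may assume that $y_j^n\to y_j$ locally uniformly for every $j$.

Take $s$ with $\Delta_n(y^n(s))\to0$, and let $S^n\in\Sigma$ attain this distance. Every limit point of $(S^n)$ has coordinates $y_j(s)$. As $z$ is injective, $S^n$ converges to $S_s=z^{-1}(y(s))$. Hence
$$\bar b_j(y^n(s))\to b_j(S_s),\qquad\bar m(y^n(s))\to m(S_s). \tag{20}$$
Since $z(\Sigma)$ is closed, $S_s=z^{-1}(y(s))$ is defined and continuous on all of $\mathcal O$.

Let $r<s$ lie in one component $J$ of $\mathcal O$. By (20) and bounded convergence, $z_j(S_s)-z_j(S_r)=\int_r^sb_j(S_\tau)\,\mathrm d\tau$ for every $j$. The span of the $e_j$ is dense, so
$$f_{S_s}(a)-f_{S_r}(a)=2\int_r^su_{S_\tau}(a)f_{S_\tau}(a)\,\mathrm d\tau\qquad(a\in\mathbf R).$$
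Thus $\log f_{S_s}-\log f_{S_r}=2\int_r^su_{S_\tau}\,\mathrm d\tau$. Differentiating in $a$ and using (2), we obtain $S_s-S_r=\int_r^s\psi_{S_\tau}\,\mathrm d\tau$ almost everywhere. The path is therefore Lipschitz in norm, and by (7) it satisfies (8).

So each component $J$ carries a least favourable curve in $\Sigma$, and $\varphi|_J\in H_0^1(J)$. Sum (9) over the components. Then use weak lower semicontinuity, Fatou's lemma, (19) and (20):
$$\Pi(\Sigma)\le4\int_{\mathcal O}\big[\varphi'^2+m(S_s)\varphi^2\big]\,\mathrm ds\le\lambda. \qquad\square$$

*Proof of Theorem 2.* Take finite numbers $\lambda_n<\Pi(\Sigma)$ with $\lambda_n\to\Pi(\Sigma)$. By Lemmas 2 and 3 and (15), there is an estimator $\hat f_T^{(n)}$ of the form (14) such that $\sup_\Sigma\rho_T(\hat f^{(n)}_T,S)\le-\lambda_n$ for all $T\ge T_n$. We may assume that $T_n$ increases strictly to infinity. Use $\hat f_T^{(n)}$ for $T_n\le T<T_{n+1}$. This gives the upper bound, and Theorem 1 gives the lower bound. $\square$

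## 4 The constant for uniform neighbourhoods

Put
$$\kappa=\|\psi_{S_*}\|=2f_{S_*}(x)\sup_v\frac{|\chi_{\{v>x\}}-F_{S_*}(v)|}{f_{S_*}(v)} .$$

**Theorem 3** *Under $\mathcal A_\delta$,*
$$\frac{\pi^2}{\delta^2}+4\min_{V_\delta}m\le\Pi(V_\delta)<\infty,$$
*and the local time estimator is not second order efficient on $V_\delta$. As $\delta\to0$,*
$$\Pi(V_\delta)=\frac{\pi^2\kappa^2}{\delta^2}+O\Big(\frac1\delta\Big).$$

*Proof.* Along a least favourable curve, $S_s-S_r$ has a jump of size $2|s-r|$ at $x$. Hence $|s-r|\le\|S_s-S_r\|\le2\delta$, so $|J|\le2\delta$. The first Dirichlet eigenvalue of $-\mathrm d^2/\mathrm ds^2$ on $J$ is $\pi^2/|J|^2$. This proves the first inequality. By (13), the maximal risk $\sup_{V_\delta}\rho_T(f_T^\circ(x),S)$ tends to $-2\min m$, which exceeds $-\Pi(V_\delta)$.

The constant in (7) can be kept fixed as $\delta$ decreases, so $\|\psi_S-\psi_{S_*}\|\le C\delta$ on $V_\delta$. By the Picard–Lindelöf theorem, the solution of (8) through $S_*$ exists and stays in $V_\delta$ for $|s|<\delta/(\kappa+C\delta)$. Therefore
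$$\Pi(V_\delta)\le\pi^2(\kappa+C\delta)^2/\delta^2+4\max_{V_\delta}m .$$
Conversely, every least favourable curve in $V_\delta$ satisfies $(\kappa-C\delta)|s-r|\le\|S_s-S_r\|\le2\delta$. For small $\delta$ this gives $\Pi(V_\delta)\ge\pi^2(\kappa-C\delta)^2/\delta^2$. $\square$

If $f_{S_*}$ is log-concave, the ratios $F_{S_*}/f_{S_*}$ and $(1-F_{S_*})/f_{S_*}$ are monotone. Then
$$\kappa=2\max\{F_{S_*}(x),\,1-F_{S_*}(x)\}.$$
This covers neighbourhoods of the Ornstein–Uhlenbeck process.

The function $G$ in Lemma 3 is not explicit, but the leading term $\pi^2\kappa^2/\delta^2$ can be approached by an explicit estimator. For $a<a'$ put
$$\zeta(S)=\frac{\int_a^{a'}(S-S_*)\sigma^{-2}}{\int_a^{a'}\sigma^{-2}}=\frac1{2\int_a^{a'}\sigma^{-2}}\log\frac{f_S(a')f_{S_*}(a)}{f_S(a)f_{S_*}(a')} .$$
Then $|\zeta|\le\delta$, and $\zeta$ is a smooth function of $f_S(a)$ and $f_S(a')$. Its derivative $D\zeta(S)$ is the average of $\psi_S$ over $[a,a']$ with weight $\sigma^{-2}$.

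Choose the interval so that $|D\zeta(S_*)|$ is close to $\kappa$. For small $\delta$, the function $D\zeta$ has constant sign on $V_\delta$. Let $\kappa_\delta$ be its value of least modulus. For $0<\omega<\pi/(2\delta)$ take
$$G=-2\kappa_\delta\,\omega\tan(\omega\zeta),$$
cut off smoothly outside a neighbourhood of $\{(f_S(a),f_S(a')):S\in V_\delta\}$. Then $2DG+G^2\le-4\kappa_\delta^2\omega^2$ on $V_\delta$. By Lemma 2, the estimator
$$\hat f_T=f_T^\circ(x)+T^{-1}G\big(f_T^\circ(a),f_T^\circ(a')\big)$$
satisfies $\limsup_T\sup_{V_\delta}\rho_T(\hat f_T,S)\le-4\kappa_\delta^2\omega^2$. It uses the local time at three points only.

## 5 Smooth trend coefficients

Let $\beta,R>0$ and $l=\lceil\beta\rceil-1$. Let $\Sigma_\beta$ consist of those $S\in V_\delta$ for which $g=S-S_*$ is $l$ times differentiable and
$$|g^{(l)}(y)-g^{(l)}(v)|\le R|y-v|^{\beta-l}\qquad(y,v\in\mathbf R).$$
This set contains no least favourable curve, because $\psi_S$ has a jump. The possible gain is then of larger order.

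**Theorem 4** *Let $\mathcal A_\delta$ hold, let $\sigma\equiv1$, and let $|S_*|$ be bounded by a polynomial. There are constants $0<c\le C<\infty$ such that, for all large $T$,*
$$-C\,T^{-\frac1{2\beta+1}}\le\inf_{\bar f_T}\sup_{S\in\Sigma_\beta}\Big[T\,\mathbf E_S\big(\bar f_T-f_S(x)\big)^2-\mathrm I_f(S,x)^{-1}\Big]\le-c\,T^{-\frac1{2\beta+1}} .$$

*Proof.* Put $h=T^{-1/(2\beta+1)}$, so that $Th=h^{-2\beta}$. We must show that the minimax value of $\rho_T$ is of order $-h^{-2\beta}$.

*Lower bound.* Let $K$ be a smooth probability density supported in $[-1,1]$, and put $K_h=h^{-1}K(\cdot/h)$. By (7), the equation $\mathrm dS_s/\mathrm ds=K_h*\psi_{S_s}$ with $S_0=S_*$ has a solution in $V_\delta$ on an interval independent of $h$. The $j$th derivative of $K_h*\psi_S$ is $O(h^{-j})$, so its Hölder constant of order $\beta$ is $O(h^{-\beta})$. Hence $S_s\in\Sigma_\beta$ for $s\in J=(-ch^\beta,ch^\beta)$.

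Away from $x$ we have $\psi_S'=2f_S(x)-2S\psi_S$. So $|K_h*\psi_S-\psi_S|$ is bounded on $[x-h,x+h]$, and elsewhere it is at most $h$ times a fixed polynomial. Thus $|K_h*\psi_S-\psi_S|_S^2\le Ch$. Lemma 1, with $\varphi$ the first Dirichlet eigenfunction of $J$, gives
$$\sup_{\Sigma_\beta}\rho_T\ge-C(h^{-2\beta}+1+Th).$$

*Upper bound.* Let $n=l+1$. No polynomial of degree at most $n$ equals $|i|$ at all the points $i=-n,\dots,n$. So there are numbers $c_i$, $|i|\le n$, with
$$\sum_ic_i\,i^j=0\quad(0\le j\le n),\qquad\sum_ic_i|i|=-\tfrac12 .$$
Put $x_i=x+ih$ and $r_i=f_S(x_i)/f_{S_*}(x_i)$. The $r_i$ lie in a fixed compact interval of $(0,\infty)$, and $|r_i-r_0|\le Ch$. Let $\ell\in C_c^\infty(\mathbf R)$ equal the logarithm on a neighbourhood of this interval. Define
$$\hat\zeta=\frac1h\sum_ic_i\,\ell\Big(\frac{f_T^\circ(x_i)}{f_{S_*}(x_i)}\Big).$$
Write $\eta_i=f_T^\circ(x_i)/f_S(x_i)-1$ and $q_i=q(r_i,\eta_i)$, where $q(r,\eta)=\ell(r+r\eta)-\log r-\eta$. Then
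$$\hat\zeta=\frac1h\sum_ic_i\log r_i+\frac1h\sum_ic_i(\eta_i-\eta_0)+\frac1h\sum_ic_i(q_i-q_0)=:\zeta_1+\zeta_2+\zeta_3 .$$

The term $\zeta_1$ is deterministic. The derivative of $\log(f_S/f_{S_*})$ is $2(S-S_*)$, so Taylor's formula gives $\zeta_1=O(h^\beta)$.

Next, $\eta_i-\eta_0=A^{\nu_i}/T$ with $\nu_i=\mathbf 1_{x_i}/f_S(x_i)-\mathbf 1_x/f_S(x)$. The function $\psi_S^{\nu_i}$ is bounded and vanishes outside the interval between $x$ and $x_i$. Hence $u_S^{\nu_i}=O(h)$. By (11), $\mathbf E_S(\eta_i-\eta_0)^2\le Ch/T$, and so $\mathbf E_S\zeta_2^2\le C/(Th)$.

The jump of $\psi_S$ gives $u_S(x+y)=u_S(x)+\alpha y-|y|+O(y^2)$ for some $\alpha=\alpha(S)$. By (5) and (11),
$$\mathbf E_SA\zeta_2=\frac2h\sum_ic_iu_S(x_i)+O(1/T)=1+o(1).$$

Finally, $|\partial_rq|\le C\min(1,\eta^2)$ and $|\partial_\eta q|\le C\min(1,|\eta|)$. Therefore
$$|q_i-q_0|\le Ch\,\eta_i^2+C|\eta_i-\eta_0|\min(1,|\eta_i|+|\eta_0|).$$
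We have $\mathbf E_S\eta_i^4\le CT^{-2}$ and $\mathbf E_SA^4\le CT^2$. Hölder's inequality then gives $\mathbf E_S\zeta_3^2\le C/(Th)$ and $\mathbf E_S|A\zeta_3|\le C(Th)^{-1/2}$.

Thus, uniformly on $\Sigma_\beta$, we have $\mathbf E_SA\hat\zeta=1+o(1)$ and $\mathbf E_S\hat\zeta^2\le C_1h^{2\beta}$. Take
$$\hat f_T=f_T^\circ(x)-\frac{\hat\zeta}{C_1h^{2\beta}T}.$$
By (11), $\mathbf E_SA^2\le T\,\mathrm I_f(S,x)^{-1}$. Hence
$$\rho_T(\hat f_T,S)\le-\frac{2\,\mathbf E_SA\hat\zeta}{C_1h^{2\beta}}+\frac{\mathbf E_S\hat\zeta^2}{C_1^2h^{4\beta}}\le-\frac{1+o(1)}{C_1h^{2\beta}}. \qquad\square$$
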